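\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\TMEC}{\textsc{TMEC}}
\newcommand{\TMNC}{\textsc{TMNC}}
\newcommand{\Cand}{\operatorname{Cand}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Threshold Minimum Cut in General Graphs:\\ Parameterized Approximation Schemes with Exact Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The threshold minimum edge cut and node cut problems (\TMEC{} and \TMNC) ask
for a cheapest set of edges or vertices that separates at least $k$ of $m$
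terminals from a root. We give randomized parameterized
$(1+\eps)$-approximations that meet the quota without loss, on general
undirected graphs with arbitrary nonnegative costs. First, if the optimum is at
most a given factor $\alpha$ times the cheapest cut separating one terminal,
then \TMEC{} can be so approximated in time
$2^{O(\alpha^2/\eps^2)}n^{O(1)}$. Neither the quota nor the number of cut edges
is restricted. Second, with no assumption on the optimum, time
$(18/\eps)^{\min\{k,m-k\}}n^{O(1)}$ suffices. Third, if deletable vertices have
degree at most $\Delta$, then \TMNC{} has approximation schemes parameterized
by $\Delta+\alpha$ and by $\Delta+k$. Under the randomized Exponential Time
Hypothesis (ETH), neither $\alpha$ nor $k$ allows an exact fixed-parameter
algorithm for \TMEC, and the exponent of $1/\eps$ cannot be made $o(k)$. Under
randomized Gap-ETH, \TMNC{} parameterized by $k$ alone has no constant-factor
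approximation. The main tool is an approximate counterpart of random sampling
of important cuts that applies to cuts with arbitrarily many edges.
\end{abstract}

\section{Introduction}

One maximum-flow computation finds the cheapest way to separate a given set of
terminals from a root. The task becomes hard when only the number of terminals
is prescribed. Terminals can share the cost of a cut, so a good choice cannot be
read off from their individual connectivities.

Duan~\cite{Duan2026} studies this task under the name threshold minimum cut. An
instance has an undirected graph $G$ on $n$ vertices, a root $s$, a set $T$ of
$m$ terminals, and a quota $k$. Duan obtains an $O(\log n)$ approximation for
edge cuts in general graphs. For planar graphs the ratios are $2$ for edge cuts
and $2\Delta$ for node cuts, where $\Delta$ bounds the degree of deletable
vertices. That paper names the preservation of the quota as the main difficulty
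in improving the general ratio.

We ask when the ratio can be brought down to $1+\eps$ in general graphs, with the
quota intact. Our main parameter compares the optimum with the cost $\lambda_0$
of the cheapest cut that separates a single terminal: we are given
\[
\alpha\ge \OPT/\lambda_0 .
\]
This parameter is small when terminals share their cuts heavily, as when a
cluster of well-connected hosts can be isolated for a few times the price of
one host. It does not change when costs are scaled or when an edge is replaced
by many cheap parallel paths. A bound on $\alpha$ therefore limits neither the
number of cut edges nor the number of terminals and other vertices behind them.

\paragraph{Our results.}
Let $0<\eps\le 1$. The algorithms are randomized and succeed with probability at
least $1/2$.
\begin{enumerate}[leftmargin=*]
\item For every quota, \TMEC{} has a $(1+\eps)$-approximation in time
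$2^{O(\alpha^2/\eps^2)}n^{O(1)}$ (Theorem~\ref{thm:edge}). The algorithm samples
disjoint blocks of terminals, prices each block by a minimum cut, and solves a
knapsack problem.
\item For every instance, \TMEC{} has a $(1+\eps)$-approximation in time
$(18/\eps)^{\min\{k,m-k\}}n^{O(1)}$ (Theorem~\ref{thm:quota}). The algorithm
merges terminals at random according to a multiflow.
\item If deletable vertices have degree at most $\Delta$, then \TMNC{} has a
$(1+\eps)$-approximation in time $2^{O(\Delta^2\alpha^2/\eps^2)}n^{O(1)}$, and
also in time $2^{O(\Delta^2k^2/\eps^4)}n^{O(1)}$ (Theorem~\ref{thm:node} and
Corollary~\ref{cor:node}). Planarity is not needed.
\item Under randomized ETH, no $(1+\eps)$-approximation for \TMEC{} runs in time
$f(k)(1/\eps)^{o(k)}n^{O(1)}$, and the same holds with $\alpha$ in place of $k$.
Under randomized Gap-ETH, \TMNC{} without a degree bound has no constant-factor
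approximation in time $f(k)n^{O(1)}$ (Section~\ref{sec:lower}).
\end{enumerate}

The first and third results rest on two structural facts. A terminal has few
potential partners to which it can be well connected \emph{inside} a cheap set
with few terminals (Lemma~\ref{lem:cand}). Also, if each of many terminals can be
added to a cut at small extra cost, then all of them can be added together at
small extra cost (Lemma~\ref{lem:edge-closure}). The second fact is what
preserves the quota.

For fixed $\eps$, the edge-cut algorithms run in polynomial time when
$\alpha=O(\sqrt{\log n})$ or $\min\{k,m-k\}=O(\log n)$. We do not improve the
polynomial-time ratio on unrestricted instances, and we do not treat planar node
cuts of unbounded degree.

\section{Related Work}

R\"acke's decomposition gives an $O(\log n)$ approximation for cuts of prescribed
size~\cite{Racke2008}. Englert et al.\ obtain $O(\log m)$ when only terminals are
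counted~\cite{Englert2014}. Anand, Lee, Li, and Saranurak give bicriteria
guarantees for small-set expansion that are logarithmic in the number of cut
edges~\cite{ALLS2024}.

Feige, Krauthgamer, and Nissim give an approximation scheme for cutting off
exactly $k=O(\log n)$ vertices, by random contraction followed by dynamic
programming~\cite{FKN2003}. This is the closest predecessor of
Theorem~\ref{thm:quota}, whose proof follows the same plan. Their problem counts
every vertex, whereas a solution to \TMEC{} may contain any number of
nonterminals. We handle these with the multiflow theorem of Lov\'asz and
Cherkassky~\cite{Lovasz1976,Cherkassky1977}.

When the cut has few edges, exact fixed-parameter algorithms are available. Their
tools include important separators~\cite{Marx2006}, random sampling of such
separators~\cite{MarxRazgon2014,LokshtanovMarx2013}, and unbreakable
decompositions~\cite{Cygan2019}. Minimum bisection is now solvable in time
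single-exponential in the number of cut edges~\cite{Kumabe2026,AKW2026}.
Lemma~\ref{lem:sample} is modeled on the sampling of important separators, but
its proof cannot branch on individual edges.

Contraction and splitting-off arguments bound the number of terminal sets cut off
at cost $\alpha\lambda_0$ by $n^{O(\alpha)}$~\cite{KargerStein1996,Fung2019}.
Enumerating them leaves $\alpha$ in the exponent of $n$. For minimum $k$-cut,
Lokshtanov, Saurabh, and Surianarayanan remove the parameter from that exponent
at a loss of $1+\eps$~\cite{LSS2020}. Their algorithm begins by sparsifying until
the optimum has few edges. In our setting only the terminals are well connected,
so that step is unavailable.

\section{Preliminaries}
\label{sec:prelim}

For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one end in
$X$, and let $N(X)$ be the set of vertices outside $X$ with a neighbor in $X$.
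Finite costs are nonnegative rationals, and $n^{O(1)}$ stands for a polynomial in
the input length. Throughout, $T\subseteq V\setminus\{s\}$ and $1\le k\le m=|T|$.

\begin{definition}[Threshold minimum edge cut]
In \TMEC, edges have costs $c$, and the cost of a set $X$ is $c(\delta(X))$. The
goal is a cheapest $X\subseteq V\setminus\{s\}$ with $|X\cap T|\ge k$.
\end{definition}

\begin{definition}[Threshold minimum node cut]
In \TMNC, vertices have costs $c$, and the cost of a set $X$ is $c(N(X))$. The
goal is the same. The root and the terminals have infinite cost, and other
vertices may too. Vertices of finite cost are called deletable.
\end{definition}

In either problem, for $U\subseteq T$ let $\lambda(U)$ be the least cost of a set
$X$ with $U\subseteq X\subseteq V\setminus\{s\}$. This is a minimum-cut function.
It is monotone and submodular with $\lambda(\emptyset)=0$, and a minimizer can be
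found in polynomial time. We have
\[
\OPT=\min\{\lambda(U):U\subseteq T,\ |U|\ge k\}.
\]
A terminal with $\lambda(\{t\})=\infty$ can never be separated, so we drop it
from $T$. A terminal with $\lambda(\{t\})=0$ can be separated for free, so we
drop it and lower the quota by one. Unless the instance has become trivial or
infeasible,
\[
\lambda_0=\min_{t\in T}\lambda(\{t\})
\]
is now positive and finite. Except in Section~\ref{sec:lower}, we scale the costs
so that $\lambda_0=1$.

Given pairwise disjoint \emph{blocks} $P\subseteq T$, the knapsack dynamic program
finds in polynomial time a subfamily that contains at least $k$ terminals and
minimizes $\sum_P\lambda(P)$, if such a subfamily exists. By subadditivity, a
minimum cut for its union is a feasible solution whose cost is at most this sum.
We call this step \emph{block selection}. It is the tree dynamic program
of~\cite{Duan2026}, run on a star whose leaves are the blocks.

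\section{General-Graph Threshold Minimum Edge Cut}
\label{sec:edge}

We split the terminals of an optimal solution into a few well-connected sets. We
then recover each set by guessing a few of its members and taking an approximate
closure. Lemmas~\ref{lem:cand}, \ref{lem:scattered}, and~\ref{lem:sample} apply to
both problems and are used again in Section~\ref{sec:node}.

\subsection{Linked Sets and Candidates}

Fix finite nonnegative edge capacities $w$ and numbers $D,\eta>0$. A flow of value
$\eta$ from $v$ to $u$ is an antisymmetric function $g$ on oriented edges whose
net outflow is $\eta(\one_v-\one_u)$. When $u=v$, the zero flow qualifies.

\begin{definition}[Linked set]
A nonempty set $A\subseteq T$ is $(D,\eta)$-linked if there is a set
$Y\subseteq V$ with $Y\cap T=A$ and $w(\delta(Y))\le D$ such that any two members
of $A$ are joined by a flow of value $\eta$ in $G[Y]$ that respects $w$.
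\end{definition}

We relax this notion to a linear program. Let $v\in T$, $U\subseteq T$, and
$\sigma\ge1$. Define $\Cand(v,U,\sigma)$ to be the set of all $u\in U$ for which
there are $x\in[0,1]^V$ and a flow $g$ of value $\eta$ from $v$ to $u$ satisfying
\begin{equation}
\label{eq:lp}
\begin{gathered}
x_v=1,\qquad \sum_{t\in U}x_t\le\sigma,\qquad
\sum_{ab\in E}w(ab)\,|x_a-x_b|\le D,\\
|g(a,b)|\le w(ab)\min\{x_a,x_b\}\qquad\text{for all }ab\in E .
\end{gathered}
\end{equation}
This set can be computed in polynomial time.

\begin{lemma}[Few candidates]
\label{lem:cand}
Let $A$ be any $(D,\eta)$-linked set.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For all $v,U,\sigma$, we have $|\Cand(v,U,\sigma)|\le\sigma e^{D/\eta}$.
\item If $v\in A$ and $|A\cap U|\le\sigma$, then
$A\cap U\subseteq\Cand(v,U,\sigma)$.
\item If $|A|\le\sigma$, then at most $2\sigma e^{4D/\eta}$ terminals $v'$ satisfy
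$\Cand(v',T,\sigma)\cap A\ne\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use a logarithmic potential, as in region growing~\cite{LeightonRao1999}.
Let $Z=\Cand(v,U,\sigma)$ be nonempty. Choose a witness for every $u\in Z$, and
let $(x,g)$ be the average of these witnesses. The constraints~\eqref{eq:lp} are
convex, so $(x,g)$ satisfies them. The flow $g$ sends $\eta/|Z|$ units from $v$ to
each $u\in Z$.

We have $x_u>0$ for $u\in Z$, since this already holds in the witness for $u$.
Both ends of an edge carrying flow also have positive $x$-value. Summing over
those edges, each in one orientation,
\[
\frac{\eta}{|Z|}\sum_{u\in Z}\ln\frac{1}{x_u}
=\sum_{ab}g(a,b)(\ln x_a-\ln x_b)
\le\sum_{ab}w(ab)\min\{x_a,x_b\}\,|\ln x_a-\ln x_b|
\le D .
\]
The last step uses $\min\{p,q\}|\ln p-\ln q|\le|p-q|$. Hence the geometric mean of
$(x_u)_{u\in Z}$ is at least $e^{-D/\eta}$. The arithmetic mean is at most
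$\sigma/|Z|$, which proves (a).

(b) Take $x=\one_Y$, where $Y$ witnesses that $A$ is linked, together with a flow
inside $G[Y]$.

(c) Fix $v\in A$. Suppose that $u\in A\cap\Cand(v',T,\sigma)$ has witness
$(x',g')$. Let $g$ be a flow of value $\eta$ from $v$ to $u$ in $G[Y]$ that
respects $w$, and put
\[
x''=\max\{x',\one_Y\},\qquad g''=(g-g')/2 .
\]
Then $g''$ is a flow of value $\eta/2$ from $v$ to $v'$. The pair $(x'',g'')$
satisfies~\eqref{eq:lp} for $U=T$, with $2\sigma$ and $2D$ in place of $\sigma$
and $D$. So every such $v'$ is a candidate for $v$ with parameters
$(2D,\eta/2,2\sigma)$, and (a) gives the bound.
\end{proof}

\subsection{Approximate Closure}

Fix $0<\tau\le1$. For nonempty $B\subseteq T$, define
\[
\cl(B)=\{t\in T:\lambda(B\cup\{t\})\le\lambda(B)+\tau\}.
\]
Submodularity alone bounds $\lambda(\cl(B))-\lambda(B)$ by $\tau|\cl(B)|$. We need
a bound that does not depend on the number of terminals.

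For each $t\in\cl(B)$, fix a minimizer $X_t$ for $\lambda(B\cup\{t\})$. Call
$I\subseteq\cl(B)$ \emph{scattered} if $t'\notin X_t$ for all distinct
$t,t'\in I$.

\begin{lemma}[Scattered sets control the closure]
\label{lem:scattered}
If every scattered set has at most $q$ elements, then
\[
\lambda(\cl(B))\le\lambda(B)+2q\tau .
\]
\end{lemma}

\begin{proof}
Add the elements of $\cl(B)$ to $B$ one at a time, and let $\mu(t)\ge0$ be the
increase of $\lambda$ when $t$ is added. Then
$\mu(\cl(B))=\lambda(\cl(B))-\lambda(B)$. Submodularity gives
$\mu(U)\le\lambda(B\cup U)-\lambda(B)$ for every $U\subseteq\cl(B)$. In
particular,
\[
\mu(X_t\cap\cl(B))\le\tau\qquad\text{for every }t\in\cl(B).
\]

Start with $W=\cl(B)$ and $I=\emptyset$. As long as $\mu(W)>0$, we have
\[
\sum_{t\in W}\mu(t)\,\mu(\{t'\in W:t\in X_{t'}\})
=\sum_{t'\in W}\mu(t')\,\mu(W\cap X_{t'})
\le\tau\mu(W).
\]
So some $t\in W$ has $\mu(\{t'\in W:t\in X_{t'}\})\le\tau$. Add $t$ to $I$, and
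remove from $W$ every $t'$ with $t\in X_{t'}$ or $t'\in X_t$. This removes $t$,
lowers $\mu(W)$ by at most $2\tau$, and ensures that $I$ stays scattered. The
process ends after at most $q$ steps, so $\mu(\cl(B))\le2q\tau$.
\end{proof}

\begin{lemma}[Closure for edge cuts]
\label{lem:edge-closure}
In \TMEC, if $\tau\le1/2$, then $\lambda(\cl(B))\le(1+8\tau)\lambda(B)$ for every
nonempty $B\subseteq T$.
\end{lemma}

\begin{proof}
Let $f=\lambda(B)\ge1$. By Lemma~\ref{lem:scattered}, it suffices to show that a
scattered set $I$ has size $q\le4f$. We may assume $q\ge2$.

Let $a(v)=|\{t\in I:v\in X_t\}|$ and $L_i=\{v:a(v)\ge i\}$ for $1\le i\le q$. Each
$L_i$ contains $B$ and avoids $s$, so $c(\delta(L_i))\ge f$. The sets
$P_t=X_t\setminus L_2$ for $t\in I$ are pairwise disjoint, and $t\in P_t$. Let $z$
be the total cost of edges joining two different sets $P_t$.

An edge $uv$ lies in exactly $|a(u)-a(v)|$ of the cuts $\delta(L_i)$, and in at
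least that many of the cuts $\delta(X_t)$. An edge counted in $z$ lies in none of
the former and in two of the latter. Therefore
\[
\sum_{i=1}^q c(\delta(L_i))+2z\le\sum_{t\in I}c(\delta(X_t))\le q(f+\tau).
\]
Subtracting the terms with $i\ge3$ gives
$c(\delta(L_1))+c(\delta(L_2))+2z\le2f+q\tau$.

An edge leaving $P_t$ ends outside $L_1$, in $L_2$, or in another set $P_{t'}$.
Also $c(\delta(P_t))\ge\lambda_0=1$. Hence
\[
q\le\sum_{t\in I}c(\delta(P_t))\le c(\delta(L_1))+c(\delta(L_2))+2z\le2f+q\tau,
\]
and $q\le4f$ follows.
\end{proof}

\subsection{Sampling Blocks}

Let $M\ge1$ be a further parameter, and set
\[
K=3^{\lceil D/\eta\rceil},\qquad j=\lceil M/\tau\rceil,\qquad
\Sigma=\{1,2,4,\dots,2^{\lceil\log_2m\rceil}\},\qquad L=|\Sigma|,\qquad
\pi=\frac1{4K^4L}.
\]
Algorithm~\ref{alg:sample} runs in time polynomial in the input length, $j$, and
$D/\eta$.

\begin{algorithm}[H]
\caption{Sampling disjoint blocks of terminals}
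\label{alg:sample}
\begin{algorithmic}[1]
\State Activate each pair $(v,\sigma)\in T\times\Sigma$ independently with probability $\pi/\sigma$.
\For{each active pair $(v,\sigma)$, independently}
\State Set $B\gets\{v\}$, and choose $\ell\in\{0,\dots,j\}$ uniformly.
\For{$\ell$ steps}
\State Choose $\sigma'\in\Sigma$ uniformly.
\State Add to $B$ a uniform element of $\Cand(v,T\setminus\cl(B),\sigma')$, if this set is nonempty.
\EndFor
\State Let $Q(v,\sigma)=\cl(B)\cap\Cand(v,T,\sigma)$.
\EndFor
\State Assign each terminal lying in some $Q(v,\sigma)$ to one such pair with largest $\sigma$.
\State Return one block for each active pair, consisting of the terminals assigned to it.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Covering linked sets]
\label{lem:sample}
Suppose that $\lambda(\cl(B))\le(1+\xi)\lambda(B)$ for all nonempty
$B\subseteq T$. Let $A_1,\dots,A_r$ be disjoint $(D,\eta)$-linked sets with
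$\sum_i\lambda(A_i)\le M$. With probability at least $(Kj)^{-O(j)}m^{-2}$, the
output of Algorithm~\ref{alg:sample} includes blocks $P_1,\dots,P_r$ such that
\[
\bigcup_iA_i\subseteq\bigcup_iP_i
\qquad\text{and}\qquad
\sum_i\lambda(P_i)\le(1+\xi)\sum_i\lambda(A_i).
\]
\end{lemma}

\begin{proof}
Since $\lambda(A_i)\ge1$, we have $r\le M\le j$. Let $\sigma_i$ be the least member
of $\Sigma$ that is at least $|A_i|$, so $\sigma_i\le2|A_i|$.

\paragraph{Activation.}
Let $\Gamma$ be the set of pairs $(v,\sigma)$ such that, for some $i$, we have
$\sigma\ge\sigma_i$ and $\Cand(v,T,\sigma)$ meets $A_i$. By
Lemma~\ref{lem:cand}(b), $\Gamma$ contains $(v,\sigma_i)$ for every $v\in A_i$. By
Lemma~\ref{lem:cand}(c), the activation probabilities of the pairs in $\Gamma$ sum
to at most $rL\cdot2K^4\pi=r/2$.

Fix $v_i\in A_i$ for each $i$. Since $1-y\ge4^{-y}$ for $0\le y\le1/2$, the active
pairs in $\Gamma$ are exactly $(v_1,\sigma_1),\dots,(v_r,\sigma_r)$ with
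probability at least $2^{-r}\prod_i(\pi/\sigma_i)$. Different choices of the $v_i$
give disjoint events. So one of these events occurs with probability at least
\[
(\pi/4)^r\ge(2KL)^{-4j}.
\]
Condition on one of them.

\paragraph{Growth.}
Consider the loop for $(v_i,\sigma_i)$. Suppose that $B\subseteq A_i$ and that
$A'=A_i\setminus\cl(B)$ is nonempty. With probability $1/L$, the value $\sigma'$
is the least member of $\Sigma$ that is at least $|A'|$. By
Lemma~\ref{lem:cand}(a,b), the candidate set then contains $A'$ and has at most
$2K|A'|$ elements. So the step adds a member of $A'$ with probability at least
$1/(2KL)$.

Such a step keeps $B\subseteq A_i$ and raises $\lambda(B)$ by more than $\tau$.
After at most $\lambda(A_i)/\tau\le j$ such steps we reach
\begin{equation}
\label{eq:sandwich}
B\subseteq A_i\subseteq\cl(B).
\end{equation}
The number $\ell$ is independent of the steps, and it stops the loop at that
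moment with probability $1/(j+1)$. Thus all $r$ loops end
in~\eqref{eq:sandwich} with probability at least $(2KL)^{-j}(j+1)^{-j}$.

\paragraph{The blocks.}
Assume this happens, and let $P_i$ be the block of $(v_i,\sigma_i)$. Since
$P_i\subseteq\cl(B)$ and $B\subseteq A_i$, we have
$\lambda(P_i)\le(1+\xi)\lambda(A_i)$.

A terminal $t\in A_i$ lies in $Q(v_i,\sigma_i)$ by~\eqref{eq:sandwich} and
Lemma~\ref{lem:cand}(b). It is therefore assigned to an active pair $(v,\sigma)$
with $\sigma\ge\sigma_i$ and $t\in\Cand(v,T,\sigma)$. That pair belongs to
$\Gamma$, so $t\in P_1\cup\dots\cup P_r$.

The total probability is at least $(2KL)^{-5j}(j+1)^{-j}$. The stated bound follows
from $L^{5j}\le(5j)!\,e^L$ and $e^L\le8m^2$.
\end{proof}

\subsection{The Approximation Scheme}

\begin{theorem}[General-graph \TMEC]
\label{thm:edge}
Given a \TMEC{} instance, a number $\alpha\ge\OPT/\lambda_0$, and $0<\eps\le1$, a
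randomized algorithm running in time
\[
2^{O(\alpha^2/\eps^2)}n^{O(1)}
\]
finds, with probability at least $1/2$, a cut of cost at most $(1+\eps)\OPT$ that
separates at least $k$ terminals from $s$.
\end{theorem}

\begin{proof}
Take $w=c$, $\eta=\tau=\eps/16$, and $D=M=2\alpha$.

For the analysis, start with an optimal set $X^\star$ as the only piece. While
some piece $Y$ has two terminals that are separated in $G[Y]$ by a cut of capacity
less than $\eta$, split $Y$ along that cut. Every piece contains a terminal, so the
process ends. Call the final pieces $Y_1,\dots,Y_r$, and let $A_i=Y_i\cap T$.

Each split adds less than $2\eta$ to the total boundary cost, and each piece costs
at least $\lambda_0=1$. Hence
\[
r\le\sum_i\lambda(A_i)\le\sum_ic(\delta(Y_i))\le\OPT+2\eta r .
\]
It follows that $r\le2\OPT$, and then that both sums are at most
$(1+4\eta)\OPT\le2\alpha$. By the max-flow min-cut theorem, every $A_i$ is
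$(D,\eta)$-linked.

By Lemma~\ref{lem:edge-closure}, Lemma~\ref{lem:sample} applies with $\xi=\eps/2$.
When the sampling succeeds, some blocks cover all terminals of $X^\star$. Block
selection then returns a feasible solution of cost at most
\[
(1+\eps/2)(1+\eps/4)\OPT\le(1+\eps)\OPT .
\]
Here $K=2^{O(\alpha/\eps)}$ and $j=O(\alpha/\eps)$. It therefore suffices to make
$2^{O(\alpha^2/\eps^2)}m^2$ independent trials and keep the cheapest feasible
solution.
\end{proof}

\subsection{A Faster Scheme When $k$ or $m-k$ Is Small}

For a set $R\subseteq V$ and $A\subseteq R$, write
\[
\kappa(A)=\min\{c(\delta(X)):X\cap R=A\}.
\]
We use the following theorem~\cite{Lovasz1976,Cherkassky1977} in its fractional
form.

\begin{theorem}[Lov\'asz, Cherkassky]
\label{thm:lc}
In an undirected graph with nonnegative edge capacities and a set of marked
vertices, there is a fractional packing of paths between distinct marked vertices
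with the following property. For every marked vertex, the total value of the paths
ending there equals the minimum capacity of a cut separating it from all other
marked vertices.
\end{theorem}

Let $\mathcal P$ be a partition of $R$. Identify each part to a single vertex and
apply Theorem~\ref{thm:lc}. Linear programming then gives symmetric, simultaneously
routable demands $\phi(P,Q)$ with
\begin{equation}
\label{eq:lc}
\sum_{Q\ne P}\phi(P,Q)=\kappa(P)\qquad\text{for every }P\in\mathcal P .
\end{equation}
Given $C>0$, one \emph{round} computes these demands, selects each pair $\{P,Q\}$
independently with probability $\min\{1,\phi(P,Q)/(2C)\}$, and merges the parts
connected by selected pairs. Let $\mathcal P_0$ consist of singletons, and let
$\mathcal P_i$ be the partition after $i$ rounds.

\begin{lemma}[Random merging]
\label{lem:merge}
Let $A\subseteq R$ satisfy $C/2\le\kappa(A)\le C$, and let $0<\eps\le1$. With
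probability at least $(\eps/18)^{|A|-1}$, in one of
$\mathcal P_0,\dots,\mathcal P_{|A|-1}$ the set $A$ is a union of parts and
\begin{equation}
\label{eq:good}
\sum_{P\subseteq A}\kappa(P)\le(1+\eps)\kappa(A).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $A$ is a union of current parts and that~\eqref{eq:good} fails. Let
$\phi_{\rm in}$ be the total demand of pairs with both parts in $A$, and
$\phi_{\rm out}$ that of pairs with exactly one part in $A$. A cut attaining
$\kappa(A)$ splits no part, so $\phi_{\rm out}\le\kappa(A)\le C$.
By~\eqref{eq:lc}, the left side of~\eqref{eq:good} equals
$\phi_{\rm out}+2\phi_{\rm in}$. Therefore
\[
\phi_{\rm in}>\eps\kappa(A)/2\ge\eps C/4 .
\]

With probability at least $1/2$, no pair counted in $\phi_{\rm out}$ is selected.
Independently, some pair inside $A$ is selected with probability at least
$1-e^{-\eps/8}\ge\eps/9$. So, with probability at least $\eps/18$, after the round
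$A$ is a union of fewer parts. This can happen at most $|A|-1$ times
before~\eqref{eq:good} holds, because~\eqref{eq:good} is trivial when $A$ is a
single part.
\end{proof}

\begin{theorem}[Small and large quotas]
\label{thm:quota}
Given a \TMEC{} instance and $0<\eps\le1$, a randomized algorithm running in time
\[
(18/\eps)^{\min\{k,m-k\}}n^{O(1)}
\]
finds a feasible solution of cost at most $(1+\eps)\OPT$ with probability at least
$1/2$.
\end{theorem}

\begin{proof}
Let $X^\star$ be optimal. By trying polynomially many powers of two, we may assume
that we know $C$ with $C/2\le\OPT\le C$.

Suppose first that $k\le m-k$. Try all values of $h=|X^\star\cap T|$, and keep each
terminal independently with probability $k/h$. Exactly $k$ terminals of $X^\star$
are kept with probability at least $1/(h+1)$, since $k$ is the mode of this
binomial distribution. Assume this occurs. Let $R$ consist of $s$ and the kept
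terminals, and let $A=X^\star\cap R$. Every $X$ with $X\cap R=A$ is feasible, so
$\kappa(A)=\OPT$. For each of $\mathcal P_0,\dots,\mathcal P_{k-1}$, run block
selection on the parts that avoid $s$. These parts satisfy
$\lambda(P)\le\kappa(P)$. By Lemma~\ref{lem:merge}, one result costs at most
$(1+\eps)\OPT$ with probability at least $(\eps/18)^{k-1}$.

Now suppose that $k>m-k$. Let $R=T\cup\{s\}$ and $A=R\setminus X^\star$. Then
$|A|\le m-k+1$ and $\kappa(A)=\OPT$. For each of
$\mathcal P_0,\dots,\mathcal P_{m-k}$, use the knapsack program to minimize
$\sum_P\kappa(P)$ over families of parts that include the part of $s$ and contain
at most $m-k$ terminals. Take the union of minimizers for the chosen parts. Its
complement is feasible and costs at most $\sum_P\kappa(P)$. By
Lemma~\ref{lem:merge}, this is at most $(1+\eps)\OPT$ for one of the partitions
with probability at least $(\eps/18)^{m-k}$.

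In both cases, independent repetition gives the theorem.
\end{proof}

\begin{corollary}[High-probability version]
For $0<\zeta\le1/2$, the failure probability in Theorems~\ref{thm:edge}
and~\ref{thm:quota} can be lowered to $\zeta$ at the cost of a factor
$O(\log(1/\zeta))$ in the running time.
\end{corollary}

\begin{proof}
Make $\lceil\log_2(1/\zeta)\rceil$ independent runs and keep the cheapest feasible
output.
\end{proof}

\section{Bounded-Degree Threshold Minimum Node Cut}
\label{sec:node}

In this section $\lambda$ is the node-cut function, and every deletable vertex has
degree at most $\Delta\ge1$. The graph is otherwise arbitrary. To apply
Lemma~\ref{lem:sample}, we need a closure bound and a decomposition into linked
sets.

\begin{lemma}[Closure for node cuts]
\label{lem:node-closure}
If $\tau\le1/(2\Delta)$, then $\lambda(\cl(B))\le(1+8\Delta\tau)\lambda(B)$ for
every nonempty $B\subseteq T$.
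\end{lemma}

\begin{proof}
Let $f=\lambda(B)\ge1$, and let $I$ be scattered with $q=|I|\ge2$. By
Lemma~\ref{lem:scattered}, it suffices to show $q\le4\Delta f$. Define
\[
a(v)=|\{t\in I:v\in X_t\}|,\qquad b(v)=|\{t\in I:v\in X_t\cup N(X_t)\}|.
\]
If $uv$ is an edge, then every $t$ counted by $a(u)$ is counted by $b(v)$.

For $1\le i\le q$, let $S_i=\{v:a(v)<i\le b(v)\}$. This set contains the vertex
boundary of $\{v:a(v)\ge i\}$, which contains $B$ and avoids $s$. So $c(S_i)\ge f$.
Moreover,
\[
\sum_{i=1}^qc(S_i)=\sum_{t\in I}c(N(X_t))\le q(f+\tau),
\]
and hence $c(S_1)+c(S_2)\le2f+q\tau$.

The sets $P_t=\{v\in X_t:b(v)=1\}$ for $t\in I$ are pairwise disjoint. We have
$t\in P_t$, because $I$ is scattered and no boundary $N(X_{t'})$ contains a
terminal.

Let $v\in N(P_t)$ have a neighbor $u\in P_t$. Then $t$ is counted by $b(v)$. Since
$b(u)=1$, no terminal other than $t$ is counted by $a(v)$. If $a(v)=0$, then
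$v\in S_1$. Otherwise $v\in X_t\setminus P_t$, so $a(v)=1$ and $b(v)\ge2$, giving
$v\in S_2$.

Vertices of $S_1\cup S_2$ are deletable, so each is adjacent to at most $\Delta$ of
the sets $P_t$. Therefore
\[
q\le\sum_{t\in I}c(N(P_t))\le\Delta(2f+q\tau),
\]
which gives $q\le4\Delta f$.
\end{proof}

For the decomposition we use the edge capacities of~\cite{Duan2026}, truncated at
$\lambda_0=1$:
\[
w(uv)=\min\{c(u),c(v),1\}.
\]
They serve only to find candidates. Blocks are priced by their true node cuts, so
$\Delta$ affects the running time and not the ratio.

\begin{lemma}[Splitting a node cut]
\label{lem:node-split}
Let $X^\star$ be optimal, let $\OPT\le\alpha$, and let $0<\eta\le1/4$. Then
$X^\star\cap T$ can be partitioned into $((\Delta+1)\alpha,\eta)$-linked sets
$A_1,\dots,A_r$ with
\[
\sum_i\lambda(A_i)\le(1+4\eta)\OPT .
\]
\end{lemma}

\begin{proof}
Let $S=N(X^\star)$ and $X^+=X^\star\cup S$. Then $s\notin X^+$ and
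$X^+\cap T=X^\star\cap T$. Every edge leaving $X^+$ has its inner end in $S$, so
$w(\delta(X^+))\le\Delta\OPT$.

Starting from $X^+$, split pieces along cuts of $w$-capacity less than $\eta$ that
separate two terminals, as in the proof of Theorem~\ref{thm:edge}. Let
$Y_1,\dots,Y_r$ be the final pieces, and let $A_i=Y_i\cap T$. Let $F_i$ be the set
of edges from $Y_i$ to other pieces. Then $\sum_iw(F_i)\le2\eta r$.

Every $e\in F_i$ has $w(e)<1$, so it has a deletable end of cost $w(e)$. Delete one
such end of each edge in $F_i$, together with $S\cap Y_i$. This hits every edge
leaving $Y_i$ and therefore separates $A_i$ from $s$. Hence
$\lambda(A_i)\le c(S\cap Y_i)+w(F_i)$, and
\[
r\le\sum_i\lambda(A_i)\le\OPT+2\eta r .
\]
So $r\le2\OPT$, and the claimed bound on the sum follows. Finally,
\[
w(\delta(Y_i))\le\Delta\OPT+2\eta r\le(\Delta+1)\alpha .
\]
By the stopping rule and the max-flow min-cut theorem, each $A_i$ is linked.
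\end{proof}

\begin{theorem}[Bounded-degree \TMNC]
\label{thm:node}
Suppose that a \TMNC{} instance has a finite solution and that its deletable
vertices have degree at most $\Delta$. Given $\alpha\ge\OPT/\lambda_0$ and
$0<\eps\le1$, a randomized algorithm running in time
\[
2^{O(\Delta^2\alpha^2/\eps^2)}n^{O(1)}
\]
finds a feasible solution of cost at most $(1+\eps)\OPT$ with probability at least
$1/2$.
\end{theorem}

\begin{proof}
Take $\eta=\eps/16$, $\tau=\eps/(16\Delta)$, $D=(\Delta+1)\alpha$, and $M=2\alpha$.
By Lemmas~\ref{lem:node-closure} and~\ref{lem:node-split},
Lemma~\ref{lem:sample} applies with $\xi=\eps/2$. After a successful sample, block
selection costs at most $(1+\eps/2)(1+\eps/4)\OPT\le(1+\eps)\OPT$. Since
$K=2^{O(\Delta\alpha/\eps)}$ and $j=O(\Delta\alpha/\eps)$, it suffices to make
$2^{O(\Delta^2\alpha^2/\eps^2)}m^2$ trials.
\end{proof}

\begin{corollary}[The quota as parameter]
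\label{cor:node}
For the instances of Theorem~\ref{thm:node}, with no bound on $\OPT/\lambda_0$, the
same guarantee can be achieved in time $2^{O(\Delta^2k^2/\eps^4)}n^{O(1)}$.
\end{corollary}

\begin{proof}
By trying powers of two, assume that we know $C$ with $C/2\le\OPT\le C$. Call a
terminal light if $\lambda(\{t\})\le\eps C/(4k)$. Separate all light terminals, or
$k$ of them if there are more. This costs at most $\eps\OPT/2$.

If some quota remains, consider the instance on the other terminals with that
remaining quota. Its optimum is at most $\OPT\le C$, and each of its terminals
costs more than $\eps C/(4k)$ to separate. Apply Theorem~\ref{thm:node} with
$\alpha=4k/\eps$ and accuracy $\eps/2$, and return the union of the two solutions.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We use two known results, with the hypotheses taken against randomized algorithms.
Under ETH, $k$-\textsc{Clique} cannot be solved in time $f(k)n^{o(k)}$ for any
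computable $f$~\cite{Chen2006}. Under Gap-ETH, the maximum number of edges spanned
by $h$ vertices cannot be approximated within a constant factor in time
$f(h)n^{O(1)}$~\cite{Chalermsook2020}. The reductions below adapt standard ones;
compare~\cite{Downey2003} and~\cite{ALLS2024}.

\begin{theorem}[Dependence on the accuracy]
Under randomized ETH, \TMEC{} has no $(1+\eps)$-approximation running in time
$f(k)(1/\eps)^{o(k)}n^{O(1)}$ or $f(\alpha)(1/\eps)^{o(\alpha)}n^{O(1)}$. In
particular, it has no exact fixed-parameter algorithm for either parameter.
\end{theorem}

\begin{proof}
Let $H$ be a simple graph on $n$ vertices. Give its edges cost $1$, make all its
vertices terminals, and join each vertex $v$ to a new root by an edge of cost
$3n-\deg_H(v)$. A set $X\subseteq V(H)$ then costs
\[
3n|X|-2|E(H[X])|,
\]
and this increases strictly when a vertex is added. Thus $\lambda_0=3n$, and
$\alpha=k$ is a valid bound.

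If $H$ has a $k$-clique, then $\OPT=3nk-k(k-1)$. Otherwise $\OPT$ is larger by at
least $2$. A $(1+\eps)$-approximation with $\eps=1/(3nk)$ distinguishes the two
cases. Either running time would therefore solve $k$-\textsc{Clique} in time
$f'(k)n^{o(k)}$.
\end{proof}

\begin{theorem}[Unbounded degree]
Under randomized Gap-ETH, \TMNC{} on general graphs has no constant-factor
approximation running in time $f(k)n^{O(1)}$.
\end{theorem}

\begin{proof}
Given a graph $H$, give each vertex cost $1$ and join it to a new root. Subdivide
each edge of $H$ by a terminal. A terminal is separated exactly when both of its
neighbors are deleted. So $\OPT$ is the least number of vertices of $H$ that span
at least $k$ edges.

Let $k^\star$ be the largest number of edges spanned by $h\ge2$ vertices. Run a
$\rho$-approximation for every quota $k\le\min\{\binom h2,|E(H)|\}$. For
$k=k^\star$, it returns at most $\rho h$ vertices spanning at least $k^\star$
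edges. By averaging, some set of at most $h$ of them spans at least
$k^\star/(2\rho^2)$ edges, and exhaustive search finds it in time
$2^{\rho h}n^{O(1)}$. For constant $\rho$ this contradicts~\cite{Chalermsook2020}.
\end{proof}

\section{Conclusion}

Threshold edge cuts in general graphs can be approximated within $1+\eps$, with no
loss in the quota, in fixed-parameter time for each of the parameters
$\OPT/\lambda_0$, $k$, and $m-k$. The first two parameters also work for node cuts
when deletable vertices have bounded degree. In the main algorithm, a few terminals
determine a cut up to a small extra cost, and a linear program lets us guess those
terminals.

Several questions remain. For fixed $\eps$, can the factor $2^{O(\alpha^2)}$ be
reduced to $2^{O(\alpha)}$? Does Theorem~\ref{thm:edge} hold when \emph{exactly}
$k$ terminals must lie on one side? Our closure step may add terminals, so it does
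not apply there. Finally, for which graph classes can the degree bound in
Corollary~\ref{cor:node} be dropped? Classes that exclude a topological minor are a
natural candidate.

\end{document}
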